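# The Blessings of Density Estimation and the Curse of Infinite Data for Long Sequences on Smooth Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative sequence models are trained to estimate a density and then used to estimate fitness. Phylogeny can make the true data distribution a poor predictor of fitness, and this has been taken to mean that better density estimation will not yield better fitness estimation. We show that this inference fails for long sequences on landscapes with bounded, smoothly varying mutation effects. Consider $N\to\infty$ sequences of length $L\to\infty$, related by Kingman's coalescent or by a Yule tree of constant height, with $\log N=o(L)$. We prove that every estimator whose held-out loss is close enough to the Bayes optimum determines the fitness effects of almost all single mutations of a held-out sequence. The estimator is given neither the landscape nor the tree. For masked models, an excess loss of $o(1)$ nats per new substitution suffices. Under Kingman's coalescent we also find, in closed form, the limiting ranking error of near-optimal joint density estimators at every diverging sample size. The error is zero until $\log N$ is of order $L$, and then *increases* to the error of the true data distribution. In an explicit example, a misspecified model outperforms the true data distribution and is itself outperformed by near-optimal density estimators.

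## 1 Introduction

The probability that a generative model assigns to a mutant sequence is widely used to predict the mutant's function and pathogenicity [Hopf et al., 2017, Frazer et al., 2021, Meier et al., 2021]. The usual justification is that evolution has a stationary distribution $p^\infty$ whose logarithm is, up to scale, log fitness. Weinstein et al. [2022] observed that sequences related by a phylogeny follow a different distribution, $p_0$. They proved that unrestricted fitness landscapes are not identifiable from $p_0$, and gave empirical evidence that misspecified models predict fitness better than $p_0$ does. They concluded that progress in density estimation will not bring progress in fitness estimation. Reports that larger or more confident protein language models can be worse fitness predictors have reinforced this view [Nijkamp et al., 2023, Gordon et al., 2025, Pugh et al., 2025].

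That conclusion treats $p_0$ as the destination of ever better density estimators. On a given dataset, however, the best possible density estimator is the Bayes predictive distribution. It approaches $p_0$ when the number of sequences $N$ grows with the length $L$ fixed, but real datasets are minute compared with sequence space. In this article we ask what the best density estimators say about fitness when $N$ and $L$ are both large.

**Technical summary** We work in the joint fitness and phylogeny model of Weinstein et al. [2022], with $L\to\infty$ and with mutation effects that are bounded and vary smoothly between genetic backgrounds. First, we call an estimator *efficient* if its held-out loss is within a specified tolerance of the Bayes optimum (Sec. 2). Second, we prove that every efficient estimator correctly ranks almost all pairs of single mutants of a held-out wild type whose fitnesses differ by a fixed amount (Sec. 3). This holds for any prior on such landscapes, under three conditions on the tree near the wild type. Kingman and Yule trees satisfy the conditions when $N\to\infty$ and $\log N=o(L)$. Third, for Kingman's coalescent and efficient joint density estimators, we compute the limiting ranking error for every growth rate of $N$ (Sec. 4). If two such mutations have substitution rates $Q_u>Q_v$, and $R$ is the total substitution rate of the wild type, the probability of ranking them incorrectly is asymptotically

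$$\frac{Q_v}{Q_u+Q_v+R/\log N}.$$

Fourth, we give an example in which the blessing of misspecification occurs and efficient density estimation does better still. In this setting, the conflict between optimal density estimation and fitness estimation appears only when the dataset is exponentially large in $L$.

## 2 Models of Fitness, Phylogeny and Density Estimation

In this section we specify the evolutionary process, the estimators and the measure of accuracy. All limits are taken as $L\to\infty$. The sample size and the priors may depend on $L$.

**Fitness** Sequences have length $L$ over a fixed alphabet of $B+1$ letters, identified with the integers modulo $B+1$. Hamming distance is written $d$. A mutation $u=(i,a)$ adds $a\neq0$ to the letter at site $i$, so there are $M=BL$ mutations. We write $x^u$ for the mutant and $x^{-u}$ for the result of subtracting $a$ instead. Given a log fitness function $f$, sequences evolve as a Markov chain that jumps from $x$ to $x^u$ at rate $Q_u(x)$, where

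$$\Delta_u(x)=f(x^u)-f(x),\qquad Q_u(x)=\varphi(\Delta_u(x)),\qquad R(x)=\sum_uQ_u(x).\tag{1}$$

The fixed function $\varphi$ is positive and continuously differentiable, with $\varphi'>0$ and $\varphi(s)=e^{\beta s}\varphi(-s)$. The standard choice is $\varphi(s)=\beta s/(1-e^{-\beta s})$ [Halpern and Bruno, 1998, Sella and Hirsh, 2005]. The chain is reversible with respect to $p^\infty\propto e^{\beta f}$.

**Assumption 2.1** (Smooth landscapes). *There is a constant $\kappa$, independent of $L$, such that almost surely, for all $x,y,u$,*

$$|\Delta_u(x)|\le\kappa,\qquad \sum_v\big(\Delta_v(x)-\Delta_v(y)\big)^2\le\kappa\,d(x,y).\tag{2}$$

No parametric form is imposed. Examples include Potts models with bounded fields and bounded total absolute coupling per site. They also include global epistasis models $f(x)=Lg(L^{-1}\sum_ih_i(x_i))$ with $h_i,g',g''$ bounded. Since $\kappa$ may be large, the chain need not mix rapidly.

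**Phylogeny** The phylogeny $\mathbf H$ is a rooted binary tree with positive branch lengths and leaves $0,1,\dots,N$, all observed at the present day. We draw $f$ and $\mathbf H$ independently from priors, draw the root sequence from $p^\infty$, and run the chain along the branches. The training data are $D=(X_1,\dots,X_N)$. The *wild type* is the held-out sequence $X=X_0$. When no argument is shown, $\Delta_u$, $Q_u$ and $R$ are evaluated at $X$.

Throughout, $\tau=\tau_L$ is the scale of the wild type's terminal branch, as made precise in Asm. 3.1. The expected number of substitutions on that branch is of order $\tau L$.

**Density estimators** A *joint estimator* is a distribution $q$ on sequences, computed from $D$ and possibly from independent random bits. Expected held-out log loss is minimized by the Bayes predictive distribution $m(x)=\mathbb P(X=x\mid D)$, which depends on the priors but has no access to $f$ or $\mathbf H$. A *masked estimator* specifies a distribution $q_i(\cdot\mid x_{-i})$ for each letter given the others. Its expected loss is minimized by the conditionals $m_i$ of $m$.

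**Definition 2.2** (Efficiency). *A joint estimator is efficient if its excess loss satisfies*

$$\mathbb E\,\mathrm{KL}(m\|q)=o(\min(1,\tau L)).\tag{3}$$

*A masked estimator is efficient if*

$$\sum_{i=1}^L\mathbb E\,\mathrm{KL}\big(m_i(\cdot\mid X_{-i})\,\|\,q_i(\cdot\mid X_{-i})\big)=o(\tau L).\tag{4}$$

The definition refers only to held-out likelihood, and $m$ always satisfies it. If the sequences are infinitely exchangeable, they are i.i.d. from a random distribution $p_0$. The left side of Eqn. 3 then equals $\mathbb E\,\mathrm{KL}(p_0\|q)-\mathbb E\,\mathrm{KL}(p_0\|m)$, so an efficient estimator is a nearly best estimator of $p_0$.

**Ranking error** As in practice, a joint estimator scores $u=(i,a)$ by $S_u=q(X^u)$, and a masked estimator scores it by $S_u=q_i(X_i+a\mid X_{-i})/q_i(X_i\mid X_{-i})$. In these expressions $X_i$ is the wild type's letter at site $i$. Let $U,V$ be uniformly random mutations, independent of each other and of everything else. For a fixed fitness gap $\gamma>0$, define

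$$\mathrm{err}_\gamma(q)=\mathbb P\big(\Delta_U\ge\Delta_V+\gamma\ \text{ and }\ S_U\le S_V\big).\tag{5}$$

This counts discordant pairs, as in Kendall's rank correlation, while ignoring near ties in fitness.

## 3 Blessings of density estimation

In this section we show that an estimator cannot approach the optimal held-out loss without learning fitness. Let $t$ and $t'$ be the ages of the parent and grandparent of leaf 0, with $t'=\infty$ if the parent is the root. For a point $z$ of the tree, let $\rho(z)$ be its path distance to leaf 0. Let $\ell(s)$ be the total branch length within distance $s$ of leaf 0.

**Assumption 3.1** (Dense, unsaturated phylogenies). *The scale $\tau$ tends to zero, and the following hold.*

*(a) Close relatives. The variables $t/\tau$ are uniformly integrable, and $\tau/t$ and $t'/\tau$ are bounded in probability.*

*(b) No saturation. For all fixed $h,c>0$, both $\ell(h\tau)$ and $\int_{\mathbf H}e^{-cL\min(\rho(z),1)}dz$ tend to zero in probability.*

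*(c) Enough evolution. There are deterministic $n=n_L\in[2,N]$ and $\delta=\delta_L\to0$, with $\log n=o(\delta L)$, such that for each fixed $\epsilon>0$ the following has probability tending to one. Some subset of the leaves $1,\dots,n$ lies within distance $\epsilon$ of leaf 0, has pairwise distances at least $\delta$, and spans a subtree of length at least $1/\epsilon$.*

Condition (b) says that a typical mutation has not occurred among the wild type's immediate relatives. Condition (c) says that it has occurred many times in a somewhat wider neighborhood.

**Theorem 3.2** (Density estimation forces fitness estimation). *Let Asms. 2.1 and 3.1 hold.*

*(i) For every efficient estimator, joint or masked,*

$$\frac{S_U/S_V}{Q_U/Q_V}\longrightarrow1\quad\text{in probability}.\tag{6}$$

*In particular, $\mathrm{err}_\gamma(q)\to0$ for every $\gamma>0$.*

*(ii) From the scores of such an estimator, together with $\varphi$ and $\kappa$, one can compute $\hat\Delta_u$ such that $\hat\Delta_U-\Delta_U\to0$ in probability.*

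*(iii) The tolerance in Eqn. 3 is sharp. Some joint estimator has excess loss $O(\min(1,\tau L))$ and $\mathrm{err}_\gamma(q)\ge\frac14\mathbb P(\Delta_U\ge\Delta_V+\gamma)-o(1)$.*

The proof is in Appx. B.1. The biological intuition is that a new sequence is a copy of an ancestor, altered by a few substitutions that selection has allowed to fix. A model can reduce its loss by memorizing relatives, but memorization does not predict those last substitutions. To reach the optimum it must also learn their rates, which increase with fitness.

The mathematical form of this intuition is the approximation

$$\frac{m(X^u)}{m(X)}\approx\mathbb E[\,t\,Q_u\mid D,X\,],$$

valid for most $u$. The phylogeny contributes a factor $t$ that is shared by all mutations and so drops out of their ranking.

**Proposition 3.3** (Standard phylogenies). *Suppose $N\to\infty$ and $\log N=o(L)$, and fix $T>0$. Asm. 3.1 holds for:*

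1. *Kingman's coalescent with mean pairwise coalescence time $T$, taking $\tau=1/N$;*
2. *the Yule tree with birth rate $1/\tau=(\log N)/T$, whose height is asymptotically $T$;*
3. *any prior on trees of height at least $T$ whose branch lengths all lie in $[\tau,C\tau]$, where $\tau\to0$ and $C$ is fixed.*

The proof is in Appx. B.2. There is no conflict with the non-identifiability theorem of Weinstein et al. [2022], which concerns a fixed sequence space and unrestricted landscapes. Thm. 3.2 restricts the landscape, lets the sequences grow, and recovers only the effects of single mutations at the wild type.

## 4 The curse of infinite data

We have seen that efficient estimators succeed on subexponential datasets. Yet $m$ converges to $p_0$ when $N\to\infty$ with $L$ fixed. For Kingman's coalescent we can describe the entire passage between the two regimes.

**Theorem 4.1** (Exact scaling curve). *Let Asm. 2.1 hold, and let $\mathbf H$ follow Kingman's coalescent with fixed $T$. Let $N\to\infty$ at any rate, and let $q$ be any efficient joint estimator, with $\tau=1/N$. For every $\gamma>0$,*

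$$\mathrm{err}_\gamma(q)=\mathbb E\left[\mathbb 1\{\Delta_U\ge\Delta_V+\gamma\}\,\frac{Q_V}{Q_U+Q_V+R/\log N}\right]+o(1).\tag{7}$$

*The same formula holds for $q=p_0$, with $R/\log N$ replaced by zero.*

The proof is in Appx. B.4. The expectation in Eqn. 7 increases with $N$: beyond the subexponential regime, additional data make an optimal density estimator worse at ranking mutations. The expectation does not depend on $T$, so a deeper tree does not help. With infinite data, a mutation that fixes three times as readily as another is ranked below it one time in four.

The deterioration comes very late. For a nearly neutral protein of 100 residues, the formula reaches half its final value at $\log N\approx950$.

The source of the error is the following description of $p_0$, proved in Appx. B.3.

**Proposition 4.2** (The data distribution at single mutants). *Under Asm. 2.1 and Kingman's coalescent, let $\xi_u=-L^{-1}\log p_0(X^u)$. For all $a,b>0$,*

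$$\mathbb P(\xi_U>a,\ \xi_V>b\mid f,X,U,V)-\frac{R}{R+aLQ_U+bLQ_V}\longrightarrow0\quad\text{in probability}.\tag{8}$$

Equivalently, $-\log p_0(X^u)$ behaves like $RE_u/(WQ_u)$ for $u=U,V$, where $W,E_U,E_V$ are independent standard exponential variables. The variable $E_u$ records how long one must sample before meeting that particular mutant. Once a mutant has been seen, an optimal density estimator reports its frequency, which reflects this historical accident. Until then, it reports the mutant's substitution rate.

We can now compare both regimes with misspecification. The site-wise independent (SWI) model fits the letter frequencies of each column, here with one pseudocount per letter.

**Corollary 4.3** (Misspecification is second best). *Take a binary alphabet, $f(x)=\sum_ih_ix_i$ with $h_i$ i.i.d. uniform on $[-1,1]$, and $\gamma=1/2$. Let $\mathbf H$ follow Kingman's coalescent with $T$ a sufficiently large constant. If $N\to\infty$ and $\log N=o(L)$, every efficient estimator $q$ satisfies*

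$$0=\lim\mathrm{err}_\gamma(q)<\liminf\mathrm{err}_\gamma(\mathrm{SWI})\le\limsup\mathrm{err}_\gamma(\mathrm{SWI})<\lim\mathrm{err}_\gamma(p_0).$$

The proof is in Appx. B.5. The last inequality is Hypothesis 2 of Weinstein et al. [2022], for our measure of accuracy. The first shows that this hypothesis can hold even when better density estimation on the same data would remove the ranking error altogether.

## 5 Related Work

The closest work is Weinstein et al. [2022], from which we take the model and the question. Their theory compares $p_0$ with its projection onto a log-convex family, in KL divergence. It does not treat optimal estimators at finite $N$ or compute ranking errors. Pugh et al. [2025] reduce phylogenetic noise by averaging model scores over related sequences, motivated by an Ornstein-Uhlenbeck model. Ho and Ané [2013] and Ané et al. [2017] study parameter estimation for that Gaussian model on trees.

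Substitutions between close relatives have been used to estimate rates and variant effects directly [Prillo et al., 2023, 2024, Bloom and Neher, 2023]. Lemma B.1 uses the same source of information. Our main claim is that near-optimal density estimators must use it too, whether or not they were designed to.

The picture of a new sequence as an imperfect copy of an old one underlies the approximate predictive distributions of Stephens and Donnelly [2000]. Lemma B.3 gives a rigorous first-order version for an unknown epistatic landscape. Prop. 4.2 builds on the sampling formula of Ewens [1972], and is related in spirit to the very slow discovery of alleles found by Kesten [1980]. At $N=\infty$, the ratio in Eqn. 7 is the choice rule of Luce [1959]. The variance bound used for Thm. 3.2(ii) follows an idea of Chatterjee [2007].

## 6 Discussion

For long sequences on smooth landscapes, improving the model and enlarging the dataset without bound lead to different places. On the phylogenies of Prop. 3.3, improving the model all the way to efficiency recovers mutation effects. Under Kingman's coalescent, enlarging the dataset without bound leads to $p_0$, which misranks them at the rate given by Eqn. 7.

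The results have limits. They are asymptotic, they concern single mutants of a held-out sequence with close relatives, and they assume that the tree is independent of the sequences. Efficiency is defined relative to the true priors, and we do not show that it is computationally attainable or that any existing model attains it. Nor do we claim that ranking error falls monotonically with loss. Thm. 3.2(iii) shows that a model very near the optimum can still rank poorly.

The results do suggest an empirical test. Models that condition on a protein family and are trained across many families, such as that of Truong and Bepler [2023], have the Bayes predictive distribution as their target. For wild types with many close relatives, a decline in such a model's fitness accuracy with scale should reverse if its held-out loss approaches the optimum.

## A Evolutionary dynamics and coalescent estimates

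Constants $C,c>0$ do not depend on $L$ or $f$, and may change from line to line. We write $o_P(1)$ for a quantity that tends to zero in probability, and "w.h.p." for "with probability tending to one". The sequence at a point $z$ of the tree is $Y_z$.

**Rates** By Asm. 2.1 there is a constant $K$ with $1/K\le Q_u(x)\le K$. Moreover,

$$\sum_u(Q_u(x)-Q_u(y))^2\le Cd(x,y),\qquad\sum_u|Q_u(x)-Q_u(y)|\le C\sqrt{L\,d(x,y)}.\tag{9}$$

**Rerooting and rings** By reversibility, given $(f,\mathbf H)$ we may generate the process outward from any point of the tree, starting from $p^\infty$. We do so by placing independent rate $K$ Poisson processes of *rings* on the tree, one for each $u$. A ring of type $u$ met in state $y$ becomes a substitution with probability $Q_u(y)/K$. We use the Palm property that, given a ring at a specified location, the other rings have their original law.

**Returns** There is $c_0>0$ such that the chain started at any $x$ satisfies

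$$\mathbb P(d(Y_s,x)\le r)\le\exp\big(r-c_0L\min(s,1)\big).\tag{10}$$

Indeed, when the distance is $k$, it increases at rate at least $(L-k)/K$ and decreases at rate at most $Kk$. It therefore dominates the birth-death chain with exactly those rates. That chain is binomial at time $s$, with $L$ trials and success probability at least $c\min(s,1)$. Markov's inequality applied to $e^{-d(Y_s,x)}$ gives Eqn. 10.

**Kingman's coalescent** Each pair of lineages merges at rate $1/T$. Let $\mathbf H_n$ be the subtree of the infinite coalescent spanned by leaves $0,\dots,n$. *Level $j$* is the period with $j$ lineages. We use three standard facts [Kingman, 1982, Ewens, 1972, Berestycki, 2009].

- **(K1)** The level durations $\mathcal E_j$ are independent exponentials with means $2T/(j(j-1))$, independent of the order of mergers. The tree from the start of level $k$ upward is a coalescent on $k$ leaves, independent of the part below.
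- **(K2)** The numbers of level $j$ descendants of the $k$ lineages at level $k$, listed in random order, form a uniform composition of $j$ into $k$ positive parts. Each part has second moment at most $2j^2/k^2$. In the infinite coalescent the proportions converge almost surely to the clade frequencies, which are uniform on the simplex.
- **(K3)** Cut a coalescent on $k$ leaves at the points of a rate $\lambda$ Poisson process. The number of other leaves still connected to a given leaf is $\mathrm{Binomial}(k-1,P)$, with $P\sim\mathrm{Beta}(1,2T\lambda)$.

Let $\nu(s)$ be the expected number of lineages of $\mathbf H_n$ at age $s$ that are not ancestral to leaf 0. Jensen's inequality gives $\nu'\le-\nu(\nu+1)/(2T)$, so $\nu(s)\le\min\{n,(e^{s/2T}-1)^{-1}\}$. Each such lineage joins that of leaf 0 after a further exponential time of mean $T$. Hence, for $g\ge0$ and $\lambda\geq 0$,

$$\mathbb E\int_{z\in\mathbf H_n\text{ not ancestral to }0}e^{-\lambda\rho(z)}g(\mathrm{age}(z))\,dz\le\frac1{1+\lambda T}\int_0^\infty g(s)\nu(s)\,ds.\tag{11}$$

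The expected total length is at most $C\log n$ for $n\ge2$. Adding the ancestral line of leaf 0, we obtain, for $\lambda>0$ and fixed $c>0$,

$$\mathbb E\int_{\mathbf H_n}e^{-\lambda\rho}\,dz\le\frac{C\log n}{\lambda},\qquad\mathbb E\int_{\mathbf H_n}e^{-cL\min(\rho,1)}dz\le\frac{C\log n}L.\tag{12}$$

## B Proofs

### B.1 Proof of Theorem 3.2

*Outline: First, we show that the data determine the relative rates $w_u=Q_u/R$. Second, we compare the wild type with the sequence obtained by undoing one substitution on its terminal branch. Third, we use this comparison to compute $m(X^u)/m(X)$. Fourth, we transfer the result to every efficient estimator.*

Asm. 2.1 is in force throughout. Any random bits used by an estimator are included in $D$. Under Asm. 3.1(a), $\mathbb E[t\zeta]=o(\tau)$ whenever $\zeta$ is bounded and $o_P(1)$; we use this repeatedly.

**Lemma B.1** (Relative rates are learnable). *Under Asm. 3.1(c), there is a probability vector $\hat w$, computed from $(D,X)$, with $\|\hat w-w\|_1=o_P(1)$.*

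*Proof.* Fix a small $\epsilon>0$; constants will not depend on it. Root the process at leaf 0 and condition on $f$, $\mathbf H$ and $X=x$. For $1\le j<k\le n$, let $t_{jk}$ be the length of the path between leaves $j$ and $k$, and set

$$A_{jk}=\big\{(i,a):a\ne0,\ \{X_{j,i},X_{k,i}\}=\{x_i,x_i+a\}\big\}.$$

Call the pair *admissible* if $X_j$ and $X_k$ are within distance $2BK\epsilon L$ of $x$ and $|A_{jk}|\ge\delta L/(2K)$. Let $\hat w$ be the point of least Euclidean norm in the convex hull of the uniform distributions on the admissible sets $A_{jk}$. If there is no admissible pair, choose $\hat w$ arbitrarily.

*Step 1: differences count substitutions.* Let $e_u^{jk}$ count the substitutions of type $u$ on the path between $j$ and $k$, read in the direction away from leaf 0. If site $i$ has at least two rings on the subtree spanned by $0,j,k$, let $\eta_i^{jk}$ be its number of rings on the path. Otherwise set $\eta_i^{jk}=0$. Then

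$$\sum_a\big|\mathbb 1\{(i,a)\in A_{jk}\}-e^{jk}_{(i,a)}\big|\le2\eta_i^{jk}.\tag{13}$$

To check this, note that the left side vanishes if the site has no ring on the path, or only one ring on the whole subtree. In the remaining case it is at most $1+\eta_i^{jk}$, and $\eta_i^{jk}\ge1$.

*Step 2: a bound for all admissible pairs.* Let $C_1=4BK/c_0$. Use Eqn. 10, Poisson tail bounds and $\log n=o(L)$. W.h.p. the following hold for every leaf $j\le n$:

- If $\rho(j)\le\epsilon$, then $d(X_j,x)\le2BK\epsilon L$.
- If $\rho(j)>C_1\epsilon$, then $d(X_j,x)>2BK\epsilon L$.
- If $\rho(j)\le C_1\epsilon$, the path from 0 to $j$ carries at most $C\epsilon L$ rings.

Consider a pair with $\rho(j),\rho(k)\le C_1\epsilon$, and put $\bar t=\max(t_{jk},\delta)$. The $\eta_i^{jk}$ are independent across sites and satisfy $\mathbb Ee^{\eta_i^{jk}}\le1+C\epsilon t_{jk}$. So $\sum_i\eta_i^{jk}\le C\epsilon L\bar t$, except with probability $e^{-\epsilon\delta L}$.

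Take $g_u=1$ or $g_u=Q_u(x)$. The path has at most two arms directed away from leaf 0. Along each arm, the $g$-weighted substitution count minus $\int\sum_ug_uQ_u(Y_z)dz$ is a martingale. It has bounded jumps and predictable variation at most $CLt_{jk}$. By Bernstein's inequality its final value is at most $\epsilon L\bar t$ in absolute value, except with probability $2e^{-c\epsilon^2\delta L}$.

Since $\log n=o(\delta L)$, we may take a union bound over pairs. With Eqns. 9 and 13, w.h.p. all these pairs satisfy

$$\Big|\sum_{u\in A_{jk}}g_u-t_{jk}\sum_ug_uQ_u(x)\Big|\le C\sqrt\epsilon\,L\bar t.\tag{14}$$

For an admissible pair, the case $g=1$ forces $t_{jk}\ge c\delta$. Dividing the two cases shows that the average of $w_u$ over $A_{jk}$ is $\|w\|_2^2+O(\sqrt\epsilon/L)$. This property passes to convex combinations. Thus, whenever an admissible pair exists,

$$\|\hat w-w\|_2^2\le\|\hat w\|_2^2-\|w\|_2^2+C\sqrt\epsilon/L.\tag{15}$$

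*Step 3: a point of small norm.* Take the leaves supplied by Asm. 3.1(c), and let $\Lambda\ge1/\epsilon$ be the length of the subtree they span. Order them cyclically around this subtree, so that the paths between consecutive leaves cover each edge exactly twice. By Step 2, all consecutive pairs are admissible w.h.p.

Let $n_u$ count the consecutive pairs with $u\in A_{jk}$. Let $e_u$ count the substitutions of type $u$ on the subtree, and let $\eta_i$ be the sum of $\eta_i^{jk}$ over consecutive pairs. For $u$ at site $i$, Eqn. 13 gives $|n_u-2e_u|\le2\eta_i$.

We have $\mathbb E\eta_i\le C\epsilon\Lambda$. Also $\mathbb E\eta_i^3\le C\Lambda^3$, because $\eta_i$ is at most twice the site's number of rings on the subtree. Cauchy-Schwarz gives $\mathbb E\eta_i^2\le C\sqrt\epsilon\Lambda^2$. Integrating over the subtree, orthogonality of martingale increments and Eqn. 9 give

$$\mathbb E\Big(e_u-\int Q_u(Y_z)dz\Big)^2\le K\Lambda,\qquad\sum_u\mathbb E\Big(\int\big(Q_u(Y_z)-Q_u(x)\big)dz\Big)^2\le C\epsilon L\Lambda^2.$$

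Together these bounds yield $\sum_u\mathbb E(n_u-2\Lambda Q_u)^2\le C\sqrt\epsilon L\Lambda^2$.

By Markov's inequality, with probability at least $1-C\epsilon^{1/4}$ the vector $(n_u/\sum_vn_v)_u$ is within Euclidean distance $C\epsilon^{1/8}/\sqrt L$ of $w$. This vector lies in the convex hull w.h.p., and $\|w\|_2\le C/\sqrt L$. Hence $\|\hat w\|_2^2\le\|w\|_2^2+C\epsilon^{1/8}/L$. Eqn. 15 now gives $\|\hat w-w\|_1\le C\epsilon^{1/16}$ with probability at least $1-C\epsilon^{1/4}-o(1)$. Let $\epsilon$ tend to zero sufficiently slowly. □

Let $b_u$ be the number of substitutions of type $u$ on the terminal branch of leaf 0, read from the parent to the leaf.

**Lemma B.2** (Undoing a substitution). *Under Asm. 3.1(a), uniformly over functions $\psi_u(x)\in[-1,1]$ that may also depend on $D$,*

$$\mathbb E\sum_ub_u\psi_u(X^{-u})=\mathbb E\Big[t\sum_uQ_u\psi_u(X)\Big]+o(\tau L).$$

*Proof.* Condition on $f$, $\mathbf H$, $D$ and the sequence at the parent. The path $(Y_s)_{s\le t}$ along the terminal branch is then the chain of Eqn. 1, with $Y_t=X$. Write $\mathbb E_y$ for expectation under the chain started at $y$. By the compensation formula, the conditional expectation of the left side is

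$$\int_0^t\sum_u\mathbb E\big[Q_u(Y_s)\,g_{u,s}(Y_s)\big]ds,\qquad g_{u,s}(y)=\mathbb E_{y^u}\big[\psi_u(Y_{t-s}^{-u})\big].$$

If $Y$ starts at $y^u$, then $Y^{-u}$ is a chain started at $y$ that jumps from $x$ to $x^v$ at rate $Q_v(x^u)$. Over a time at most $t$, the KL divergence of its path law from that of the original chain is at most

$$t\sup_x\sum_v\frac{(Q_v(x^u)-Q_v(x))^2}{Q_v(x)}\le Ct.$$

Pinsker's inequality gives $g_{u,s}(y)=\mathbb E_y\psi_u(Y_{t-s})+O(\min(\sqrt t,1))$. By the Markov property, the integral equals

$$\int_0^t\sum_u\mathbb E[Q_u(Y_s)\psi_u(X)]\,ds+O\big(Lt\min(\sqrt t,1)\big).$$

Since $\mathbb Ed(Y_s,X)\le CLt$, Eqn. 9 lets us replace $Q_u(Y_s)$ by $Q_u(X)$ with an error of the same order. Finally, $\mathbb E[t\min(\sqrt t,1)]=o(\tau)$. □

Call a family of indicators $G_u(x)\in\{0,1\}$, which may depend on $D$, a *filter* if

$$\mathbb E\sum_uG_u(X^{-u})\,|1-b_u|=o(\tau L).\tag{16}$$

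Informally, $G_u(x)=1$ means that a new sequence equal to $x^u$ is almost sure to have acquired $u$ on its terminal branch.

**Lemma B.3** (Predictive ratios). *Let Asm. 3.1(a,c) hold, and set $\alpha=\mathbb E[tR\mid D,X]$. Then $\alpha w_U/\tau$ and its reciprocal are bounded in probability. For any filter $G$,*

$$G_U(X)\left(\frac{m(X^U)}{m(X)\,\alpha w_U}-1\right)=o_P(1).$$

*Proof.* The variables $\alpha/(\tau L)$ are uniformly integrable, since they are conditional expectations of a uniformly integrable family. Also $\tau L/\alpha=(\tau L/tR)(tR/\alpha)$ is bounded in probability, because the last factor has mean one. As $w_U$ is of order $1/L$, the first claim follows.

Let $|\psi_u|\le G_u$. Since $m$ is everywhere positive and is the law of $X$ given $D$,

$$\mathbb E\sum_u\psi_u(X)\frac{m(X^u)}{m(X)}=\mathbb E\sum_u\sum_x\psi_u(x)m(x^u)=\mathbb E\sum_u\psi_u(X^{-u}).$$

By Eqn. 16 and Lemma B.2, the right side is $\mathbb E[t\sum_uQ_u\psi_u(X)]+o(\tau L)$. Choose $\psi_u$ to be $G_u$ times the sign of the difference in the next display. This gives

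$$\mathbb E\sum_uG_u(X)\left|\frac{m(X^u)}{m(X)}-\mathbb E[tQ_u\mid D,X]\right|=o(\tau L).\tag{17}$$

Because $\hat w$ is a function of $(D,X)$, Lemma B.1 and uniform integrability give

$$\mathbb E\sum_u\big|\mathbb E[tQ_u\mid D,X]-\alpha w_u\big|\le\mathbb E\big[(tR+\alpha)\|\hat w-w\|_1\big]=o(\tau L).$$

Combine this with Eqn. 17 and divide by $M$. We obtain $\mathbb E\big[G_U(X)\,|m(X^U)/m(X)-\alpha w_U|\big]=o(\tau)$, and the first claim finishes the proof. □

**Lemma B.4** (Efficient estimators agree on mutants). *Under Asm. 3.1(a), every efficient joint estimator satisfies $q(X^U)/m(X^U)=1+o_P(1)$.*

*Proof.* Fix $\epsilon>0$ and let $\mathcal B=\{y:|q(y)/m(y)-1|>\epsilon\}$. Since $\sum_y(\sqrt{m(y)}-\sqrt{q(y)})^2\le\mathrm{KL}(m\|q)$, we have $\mathbb P(X\in\mathcal B)=o(\min(1,\tau L))$.

Let $b=\sum_ub_u$. For fixed $k\ge2$, domination by rings and the Palm property give

$$\mathbb E[b\,\mathbb 1\{X\in\mathcal B\}]\le k(1+\tau L)\,\mathbb P(X\in\mathcal B)+CL\,\mathbb E\Big[t\min\Big(1,\frac{Ct}{k\tau}\Big)\Big].$$

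The first term is $o(\tau L)$. The second, divided by $\tau L$, tends to zero as $k\to\infty$, uniformly in $L$. So the left side is $o(\tau L)$.

Lemma B.2 with $\psi_u(x)=\mathbb 1\{x^u\in\mathcal B\}$ now gives $\mathbb E[t\,\mathbb 1\{X^U\in\mathcal B\}]=o(\tau)$. Since $\tau/t$ is bounded in probability, $\mathbb P(X^U\in\mathcal B)\to0$. □

*Proof of Theorem 3.2.* Choose a training leaf $j$ descending from the parent of leaf 0, and a leaf $j'$ whose lineage joins that of leaf 0 at the grandparent. Call the subtree spanned by $0,j,j'$ the *tripod*. With the process rooted at the parent, let $J$ count the rings on the path from 0 to $j$, which has length $2t$. Let $J'$ count the rings on the rest of the tripod, which has length at most $2t'$. If $t'=\infty$, set $J'=\infty$.

Let $r=\lfloor h\tau L\rfloor$, where $h\to\infty$ slowly. For $u$ at site $i$, set $G_u(x)=1$ when both of the following hold:

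- Some training sequence is within distance $r$ of $x$.
- Every training sequence within distance $r+2$ of $x$ agrees with $x$ at site $i$.

*Step 1: $G_U(X)=1$ w.h.p.* The first requirement fails with probability at most $\mathbb P(J\ge r+1)\le C/h$.

For the second, root at leaf 0, condition on $(f,\mathbf H)$, and hold $h$ fixed for now. Call a site *blocked* if some sequence on the tree is within distance $r+2$ of $X$ and differs from $X$ at that site. Any such sequence is produced by a substitution. Put $s_0=4h\tau/c_0$, which is eventually less than one.

Substitutions within distance $s_0$ of leaf 0 block at most $CL\ell(s_0)$ sites in expectation. At a more distant point $z$, substitutions that land within distance $r+2$ of $X$ have intensity at most $KM\,\mathbb P(d(Y_z,X)\le r+3)$. Each blocks at most $r+2$ sites. By Eqn. 10, the product of these two quantities is at most

$$CL\,e^{2r-c_0L\min(\rho(z),1)}\le CL\,e^{-c_0L\min(\rho(z),1)/2}.$$

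By Asm. 3.1(b), the site of $U$ is therefore blocked with probability $o(1)$. This holds for each fixed $h$, and so also for $h\to\infty$ sufficiently slowly.

*Step 2: $G$ is a filter.* Suppose $G_u(X^{-u})=1$ with $u=(i,a)$. Then some training sequence lies within distance $r+1$ of $X$, and all such sequences have the letter $X_{0,i}-a$ at site $i$. So there is at most one such $u$ per site. Their total number is at most the distance from $X$ to its nearest training sequence, which is at most $J$. The sum in Eqn. 16 is thus always at most $2J$.

Now suppose $J+J'\le r+1$. Both $X_j$ and $X_{j'}$ are then within distance $r+1$ of $X$, so both carry $X_{0,i}-a$ at site $i$. If site $i$ has only one ring on the tripod, that ring lies on the terminal branch and $b_u=1$. Otherwise $|1-b_u|$ is at most the site's number of rings on the path from 0 to $j$.

Call a ring on that path *crowded* if the tripod has another ring at the same site, or at least $r+1$ other rings in all. If $t'=\infty$, call every such ring crowded. In every case, the sum in Eqn. 16 is at most twice the number of crowded rings. By the Palm property and Markov's inequality, its expectation is at most

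$$CL\,\mathbb E\Big[t\min\Big(1,\ Ct'+\frac{Ct'}{h\tau}\Big)\Big]=o(\tau L).$$

*Step 3: part (i).* For a joint estimator, Lemmas B.3 and B.4 give

$$S_U=\sigma\,Q_U\,(1+o_P(1)),\tag{18}$$

where $\sigma=m(X)\alpha/R$ does not depend on $U$.

For a masked estimator, let $I$ be the site of $U$. Since $B$ is fixed, Lemma B.3 applies simultaneously to all mutations at $I$. So $m_I$ gives probability $1-o_P(1)$ to the wild type letter, and probability of exact order $\tau$ to each other letter. By Eqn. 4, the squared Hellinger distance between $m_I$ and $q_I$ is $o_P(\tau)$. Hence $q_I/m_I=1+o_P(1)$ at every letter, and Eqn. 18 holds with $\sigma=\alpha/R$.

Eqn. 6 follows in both cases. A fitness gap $\gamma$ keeps $Q_U/Q_V$ above a constant greater than one, so $\mathrm{err}_\gamma(q)\to0$.

*Step 4: part (ii).* Let $F(x)=\sum_u(e^{\beta\Delta_u(x)}-1)$. Given $f$, we have $X\sim p^\infty$ and $p^\infty(x)e^{\beta\Delta_u(x)}=p^\infty(x^u)$. Together with Eqn. 2, this gives

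$$\mathbb EF(X)^2=\sum_u\mathbb E\big[F(X^{-u})-F(X)\big]\le CL^{3/2}.$$

Thus $M^{-1}\sum_ue^{\beta\Delta_u}=1+o_P(1)$.

Let $\chi$ be the inverse of $\varphi$ on $\varphi([-2\kappa,2\kappa])$, extended continuously by constants. Consider the continuous nondecreasing function

$$\Phi(\lambda)=M^{-1}\sum_ue^{\beta\chi(\lambda S_u)}.$$

For each small $\epsilon>0$, Eqn. 18 shows that w.h.p. $\Phi((1-\epsilon)/\sigma)<1<\Phi((1+\epsilon)/\sigma)$. So w.h.p. a solution $\hat\lambda$ of $\Phi=1$ exists, and $\hat\lambda\sigma=1+o_P(1)$. Take $\hat\Delta_u=\chi(\hat\lambda S_u)$.

*Step 5: part (iii).* Give each sequence outside the training set an independent weight, equal to $1$ or $1/(2K^2)$ with equal probability. Multiply $m$ by these weights on those sequences, and rescale so that their total mass is unchanged. Call the result $q$. Then

$$\mathbb E\,\mathrm{KL}(m\|q)\le\log(2K^2)\,\mathbb P(J\ge1)\le C\min(1,\tau L).$$

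By Step 1, w.h.p. $X^U$ and $X^V$ are distinct and absent from the training set. With probability $1/4$, only $X^U$ receives the smaller weight. By Eqn. 6 for $m$, it is then ranked below $X^V$ w.h.p. □

### B.2 Proof of Proposition 3.3

*Kingman's coalescent.* The lineage of leaf 0 takes part in the merger ending level $k$ with probability $2/k$, independently across levels. It is therefore still unmerged at level $k$ with probability $k(k-1)/(N(N+1))$.

Levels below $\epsilon N$ contribute at most $C\epsilon/N$ to $\mathbb Et$. The total duration of the other levels has second moment at most $C/(\epsilon N)^2$. Thus $Nt$ is uniformly integrable.

With limiting probability tending to one as $\epsilon\to0$, the lineage has no merger at levels above $(1-\epsilon)N$ and at least two at levels above $\epsilon N$. The durations of these two ranges, multiplied by $N$, converge in probability to positive constants. This proves (a).

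Condition (b) follows from Eqn. 12 and the bound $\ell(s)\le e\int_{\mathbf H}e^{-\rho/s}dz$.

For (c), take $n=\min(N,L)$ and $\delta=L^{-1/2}$. We have $\sum_jj\mathcal E_j=\infty$ almost surely. By (K2), the leaves of the infinite coalescent within distance $\epsilon$ of leaf 0 then span infinite length. So, with probability as close to one as desired, length $1/\epsilon$ is reached by such leaves with indices below a fixed bound. Their pairwise distances exceed $\delta$ w.h.p.

Note that (a) and (c) required only $N\to\infty$.

*The other two cases.* We use the coalescent point process form of the Yule tree [Lambert and Stadler, 2013]. The leaves lie on a line in uniformly random order, and the coalescence ages of neighbors are i.i.d. exponential with mean $\tau$. Then $t$ is the least age adjacent to leaf 0. Unless leaf 0 is at an end of the line, $t'$ is at most the greater adjacent age. This gives (a), which is immediate in the third case.

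In both cases $\tau L\to\infty$, the expected total length is at most $CN\tau$, and $\mathbb E\ell(s)\le2se^{s/\tau}$. For the Yule tree, the last bound holds because the clade of age $s$ containing leaf 0 has expected size at most $2e^{s/\tau}$. In the third case it holds because branch points are at least $\tau$ apart, while $\tau L\to\infty$ follows from $\log N\ge c/\tau$. These bounds give (b).

For (c), take $n=N$, $\delta=\max(\tau,\sqrt{\log N/L})$ and, without loss of generality, $\epsilon<T$. W.h.p. the clade of age $\epsilon/2$ containing leaf 0 splits into at least $e^{c\epsilon/\tau}$ clades of age $\delta$. In the third case this is because the number of lineages at least doubles every $C\tau$. In the Yule tree, an age exceeding $\delta$ also exceeds $\epsilon/2$ with probability $e^{-(\epsilon/2-\delta)/\tau}$, and w.h.p. the clade does not reach an end of the line.

Pick one leaf from each of these clades other than that of leaf 0. The chosen leaves are at pairwise distances at least $\delta$, and span length at least $c\delta e^{c\epsilon/\tau}\to\infty$. □

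### B.3 Proof of Proposition 4.2

*Outline: First, we replace frequencies by times of first appearance in the sample. Second, we show that a mutant appears when its mutation hits the wild type's clone. Third, we compute the length of that clone.*

Let $I_u=\min\{j\ge1:X_j=X^u\}$. Given $(p_0,X)$, this is geometric with parameter $p_0(X^u)$. Therefore $L^{-1}\log I_u$ and $\xi_u$ are both infinite or differ by $o_P(1)$. It suffices to prove Eqn. 8 with $\xi_u$ replaced by $L^{-1}\log I_u$.

Root at leaf 0 and condition on $(f,X,U,V)$, ignoring the event $U=V$. Place independent Poisson *marks* of each type $u$ on the tree, at the constant rate $Q_u(X)$. The first substitution along any path from leaf 0 can be taken to be the first mark on that path.

Let $\mathcal C$ be the set of points reached from leaf 0 without crossing a mark of a type other than $U$ or $V$. Those marks have total rate $R'=R-Q_U-Q_V$. Given the tree, $\mathcal C$ is independent of the marks of types $U$ and $V$. Fix $a>0$ and let $n=\lfloor e^{aL}\rfloor$.

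*Step 1: w.h.p., $I_U\le n$ if and only if $\mathcal C\cap\mathbf H_n$ contains a mark of type $U$.* Such a mark at $z$ produces a leaf equal to $X^U$ unless one of two things happens. Either a mark of type $U$ or $V$ precedes it, or a further substitution occurs on the way to a chosen leaf beyond it. By the Palm property, the expected number of failing marks is at most

$$C\,\mathbb E\int_{\mathbf H_n}e^{-R'\rho(z)}\Big[\rho(z)+\min\big(1,L\,\mathrm{age}(z)\big)+\mathbb 1\{z\text{ ancestral to }0\}\Big]dz.$$

By Eqns. 11 and 12, the three terms are $O(1/L)$, $O(\log L/L)$ and $O(1/L)$.

Conversely, suppose $I_U\le n$ and there is no such mark. Then $X^U$ was produced by a substitution that is not the first on its path from leaf 0. We count all substitutions of this kind that produce any single mutant of $X$.

Those starting at distance one or two from $X$ have bounded total rate. By Eqn. 10, their intensity at $z$ is at most $Ce^{-c_0L\min(\rho,1)}$. Those starting at $X$ require an earlier return to $X$, and hence two rings at one site. Their intensity is at most

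$$CL\min\big(L\rho^2,\ e^{-c_0L\min(\rho,1)}\big)\le C\sqrt L\,e^{-c_0L\min(\rho,1)/4}.$$

By Eqn. 12, the expected total is $O(\sqrt L)$. Averaging over $U$, the probability that one of them produces $X^U$ is $O(L^{-1/2})$. The same argument applies to $V$.

*Step 2: the length of $\mathcal C\cap\mathbf H_n$ is $aWL/R+o_P(1)$, where $W$ does not depend on $a$ and is asymptotically standard exponential.* Let $k=L^3$, and cut $\mathbf H_n$ at the start of level $k$. Call the $k$ resulting points *founders*, and let $z_0$ be the founder ancestral to leaf 0.

By (K2), the sample meets every clade of level $k+1$ of the infinite coalescent, except with probability $O(k^2/n)$. So w.h.p. the founders and the tree above them are those of the infinite coalescent, and do not depend on $a$.

Call a founder *retained* if it is joined to $z_0$ without crossing a mark of a type other than $U,V$. Let $k_*$ count the retained founders, and put $W=2TR'k_*/k$. Since $R'$ is of order $L$, (K3) shows that $W$ converges in law to a standard exponential, uniformly in the conditioning variables.

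Let $\lambda_z$ be the length of $\mathbf H_n$ below the founder $z$. By (K1), (K2) and Minkowski's inequality,

$$\sum_z\lambda_z=\sum_{j=k+1}^{n+1}j\mathcal E_j=2TaL\,(1+o_P(1)),\qquad\mathbb E\sum_z\lambda_z^2\le k\Big(\frac{C\log n}k\Big)^2\to0.$$

Given $k_*$, the retained founders other than $z_0$ form a uniform subset, independent of the lengths $\lambda_z$. The sum of $\lambda_z$ over that subset has conditional variance at most $\sum_z\lambda_z^2$, and $\lambda_{z_0}=o_P(1)$. The length below retained founders is therefore

$$\frac{k_*}{k}\,2TaL+o_P(1)=\frac{aWL}R+o_P(1).$$

It remains to compare this with the length of $\mathcal C\cap\mathbf H_n$. No point below an unretained founder lies in $\mathcal C$. The founders have expected age $O(1/k)$. So a point below a retained founder is cut off from leaf 0 with conditional probability $o_P(1)$, uniformly over such points. Finally, the part of $\mathcal C$ above the founders has expected length $O(\log k/L)$, by Eqn. 12. This proves the claim.

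*Step 3.* Apply Steps 1 and 2 at $a$ for $U$ and at $b$ for $V$. The two types of mark are independent Poisson processes, so

$$\mathbb P(I_U>e^{aL},\ I_V>e^{bL}\mid f,X,U,V)=\int_0^\infty e^{-y}\,e^{-y(aQ_U+bQ_V)L/R}\,dy+o_P(1).$$

Evaluating the integral gives Eqn. 8. □

### B.4 Proof of Theorem 4.1

By passing to subsequences, assume $L^{-1}\log N\to s\in[0,\infty]$. If $s=0$, both sides of Eqn. 7 tend to zero, by Thm. 3.2 and Prop. 3.3.

Suppose $s>0$. By Prop. 4.2, the conditional law of $(\xi_U,\xi_V)$ approaches that of

$$\frac R{LW}\Big(\frac{E_U}{Q_U},\ \frac{E_V}{Q_V}\Big),\tag{19}$$

with $W,E_U,E_V$ independent standard exponentials. These laws have densities, and their parameters range over a compact set. We may therefore neglect near ties among $\xi_U$, $\xi_V$ and $s$. The result for $q=p_0$ follows, since $E_V/Q_V<E_U/Q_U$ has probability $Q_V/(Q_U+Q_V)$.

*Step 1: if $\min(\xi_U,\xi_V)<s$, then w.h.p. $q$ orders the two mutants as $p_0$ does.* Let $\hat p$ be the empirical distribution of the training sequences. The Chernoff bound, with the Hellinger lower bound on KL divergence, gives

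$$\mathbb P\big(|\sqrt{\hat p(y)}-\sqrt{p_0(y)}|\ge\epsilon\big)\le2e^{-N\epsilon^2}.$$

A union bound over the $(B+1)^L$ sequences yields $\mathbb E\sup_y(\sqrt{\hat p(y)}-\sqrt{p_0(y)})^2\le CL/N$.

We have $m=\mathbb E[p_0\mid D]$, and $p\mapsto(\sqrt p-\sqrt{\hat p(y)})^2$ is convex. So the same bound holds with $m$ in place of $p_0$. Efficiency then gives

$$\mathbb E\sup_y\big(\sqrt{q(y)}-\sqrt{p_0(y)}\big)^2\le CL/N.$$

On the event in question, the larger of $p_0(X^U)$ and $p_0(X^V)$ exceeds both the smaller one and $L/N$ by a factor exponential in $L$. The claim follows.

*Step 2: if $s<\infty$ and $\min(\xi_U,\xi_V)>s$, then w.h.p. $q$ orders mutants separated by a gap $\gamma$ correctly.* On this event both mutants are w.h.p. absent from the training set. Asm. 3.1(a,c) still hold, but we need a new filter.

Let $\psi_u(x)=0$ if the first training sequence at distance one from $x^u$ exists and equals $x$, and let $\psi_u(x)=1$ otherwise. Set $G_u(x)=1$ when $\psi_u(x)=0$ and $x^u$ is not a training sequence.

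We first show that $\psi_U(X)=0$ w.h.p. Let $n_1=\lceil L^{3/2}\rceil$, which is eventually less than $N$. By (K3), $X$ occurs among the first $n_1$ training sequences except with probability $O(L/n_1)$. By Eqn. 10, the expected number of these sequences within distance two of $X$ is $O(n_1/L)=O(\sqrt L)$. Any neighbor of $X^U$ other than $X$ is within distance two of $X$, and differs from $X$ at the site of $U$. Such a neighbor therefore occurs among the first $n_1$ sequences with probability $O(L^{-1/2})$.

Next we verify Eqn. 16, using the ring counts $J,J'$ of Appx. B.1. At most one $u$ has $G_u(X^{-u})=1$. None does unless $X$ is absent from the training set, which requires $J\ge1$. So the sum in Eqn. 16 is at most $J$.

If $J+J'=1$ and $X$ is absent, the single ring is a substitution $v$ on the terminal branch. The sum then vanishes unless $\psi_v(X^{-v})=1$. Consequently,

$$\sum_uG_u(X^{-u})|1-b_u|\le J\,\mathbb 1\{J+J'\ge2\}+\sum_ub_u\psi_u(X^{-u}).$$

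The first term has expectation at most $CL\,\mathbb E[t\min(1,CLt')]$. This is $o(\tau L)$ because $\tau L=L/N\to0$. By Lemma B.2, the second has expectation at most $CL\,\mathbb E[t\psi_U(X)]+o(\tau L)=o(\tau L)$.

Thus $G$ is a filter. Lemmas B.3 and B.4 give Eqn. 6 on the event that both mutants are absent, which proves the claim.

*Step 3.* Suppose $\Delta_U\ge\Delta_V+\gamma$. Up to events of vanishing probability, an error occurs exactly when $\xi_V<\min(\xi_U,s)$. Under Eqn. 19, the index of the minimum is independent of its value. The error probability is therefore

$$\frac{Q_V}{Q_U+Q_V}\left(1-\frac R{R+sL(Q_U+Q_V)}\right)=\frac{Q_V}{Q_U+Q_V+R/(sL)}.$$

Since $R/(sL)-R/\log N\to0$ uniformly, taking expectations gives Eqn. 7. □

### B.5 Proof of Corollary 4.3

Asm. 2.1 holds with $\kappa=4$, so the first equality follows from Thm. 3.2 and Prop. 3.3. By Thm. 4.1, $\mathrm{err}_\gamma(p_0)$ converges to a positive constant that does not depend on $T$.

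The SWI model ranks mutations by the training frequency of the mutant letter. The stationary probability of that letter is $1/(1+e^{-\beta\Delta_u})$, which increases strictly with $\Delta_u$. Given $h_i$, the letters of two leaves at site $i$ have correlation $[1+2T(\varphi(h_i)+\varphi(-h_i))]^{-1}$. Training frequencies thus have variance $O(1/T+1/N)$. Chebyshev's inequality gives $\limsup\mathrm{err}_\gamma(\mathrm{SWI})\le C/T$, with $C$ independent of $T$. This proves the last inequality for large $T$.

For the lower bound, fix a small $\eta>0$. The following events hold together with probability bounded away from zero:

- The tree has height at most $\eta$, both branches from the root have length at least $\eta/2$, and each leads to at least a third of the training leaves.
- The effect of $U$ at the root sequence exceeds that of $V$ by at least $\gamma$.
- The only substitution at these two sites on the two root branches is $V$, on the branch that does not lead to leaf 0.

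Given these events, each leaf differs from its ancestor at the end of the root branch, at one of the two sites, with probability at most $C\eta$. Take $\eta$ small and apply Markov's inequality. With probability at least $1/2$, leaf 0 and all but a twentieth of the training leaves show no such difference. The mutant letter of $V$ then has training frequency above $1/4$, while that of $U$ has frequency at most $1/20$. So the SWI model ranks the pair incorrectly. □
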